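# The Smoothest Density for Any Number of Moments and General Roughness Penalties

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We minimize the roughness of the $m$-th derivative among densities on $[0,1]$ with $n$ prescribed moments. The moments are taken with respect to a Chebyshev system containing the constants. Roughness is either $\|f^{(m)}\|_{L^\infty}$ or $\int\Phi(f^{(m)})$, where $\Phi$ is finite, nonnegative and lower semicontinuous, vanishes exactly at zero, and grows at least linearly. Convexity is not assumed, and total variation is included. For all $m\ge1$, $n\ge0$ and every interior moment vector, a minimizer exists. It is unique unless $m\ge n+2$ and a strictly positive polynomial of degree less than $m$ has the given moments. In that case the minimizers form a convex set of dimension $m-n-1$. Hong and Kim (1995) treated $\Phi(v)=v^2$ with ordinary moments and $n\ge m-1$.

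**KEYWORDS:** Moment, Chebyshev System, Sobolev Space, Total Variation, Spline.

## 1. INTRODUCTION

Let $u_0=1,u_1,\dots,u_n$ be a Chebyshev system on $[0,1]$. That is, these functions are continuous and every nontrivial linear combination of them has at most $n$ zeros. A probability measure $\pi$ on $[0,1]$ has the moments

$$c_i=\int_0^1u_i(t)\,d\pi(t),\qquad i=0,\dots,n.$$

The choice $u_i(t)=t^i$ gives the ordinary moments. Other examples are $t^{\beta_i}$ and $e^{\beta_it}$ with $0=\beta_0<\dots<\beta_n$. Write $\mathsf M_n$ for the convex set of all such vectors $\mathbf c=(c_0,\dots,c_n)$, and take its interior relative to the hyperplane $c_0=1$. The classical theory of this set, which goes back to Chebyshev, Markov and Stieltjes, is presented in Kreĭn and Nudel′man (1977).

An interior point of $\mathsf M_n$ is represented by many densities, and one may ask for the smoothest. For ordinary moments and the penalty $\int(f^{(m)})^2$, Hong and Kim (1995) proved that it exists and is unique when $n\ge m-1$. They also noted that uniqueness fails for $m=2$, $n=0$. Hong (1996) bounded the index of the support of the minimizer, and Hong (2001) characterized the minimizer by optimal control methods.

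Penalties that are not strictly convex have been studied in spline theory. Karlin (1975) solved sup norm problems by perfect splines, and Fisher and Jerome (1975) obtained spline solutions of total variation problems. The closest uniqueness theorem known to us is that of Debarre, Denoyelle and Fageot (2022). It concerns the total variation of a derivative of a periodic function with given Fourier coefficients, and it has no nonnegativity constraint.

Our aim is to decide existence and uniqueness for every $m\ge1$, $n\ge0$ and $\mathbf c$, and for a large class of penalties. We study the following problem.

**Problem (P)**

$$\begin{array}{ll}\textit{Minimize}&J(f)\quad\textit{on}\quad X_m\\ \textit{subject to:}&L_if=\int_0^1u_i(t)f(t)\,dt=c_i,\quad i=0,\dots,n,\\ &f(t)\ge0\quad\forall t\in[0,1].\end{array}$$

Here $c_0=1$, and we put $L=(L_0,\dots,L_n)$. Let $\Pi_k$ denote the polynomials of degree at most $k$. The space $X_m$ consists of the functions

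$$f(t)=P(t)+\int_{(0,1)}K(t,x)\,d\nu(x),\qquad K(t,x)=\frac{(t-x)_+^{m-1}}{(m-1)!},\tag{1.1}$$

where $P\in\Pi_{m-1}$ and $\nu=D^mf$ is a finite signed measure on $(0,1)$. For $m=1$ we set $K(x,x)=1/2$, so that $f$ is the mean of its one-sided limits at a jump. We decompose

$$\nu=f^{(m)}\,dt+\nu^+-\nu^-,$$

where $\nu^\pm$ are the positive and negative parts of the singular part of $\nu$.

Two kinds of penalty are allowed. The first is $J_\infty(f)=\|f^{(m)}\|_{L^\infty}$, taken to be $\infty$ if $\nu$ has a singular part. The second is

$$J_\Phi(f)=\int_0^1\Phi(f^{(m)})\,dt+\alpha_+\nu^+(0,1)+\alpha_-\nu^-(0,1),\qquad \alpha_\pm=\liminf_{v\to+\infty}\frac{\Phi(\pm v)}{v},\tag{1.2}$$

with $\infty\cdot0=0$, under the following assumption.

**(A)** $\Phi:\mathbb R\to[0,\infty)$ is lower semicontinuous, $\Phi^{-1}(0)=\{0\}$, and $\alpha_\pm\in(0,\infty]$.

For $\Phi(v)=|v|^p$ with $1<p<\infty$, this is the problem in the Sobolev space $W_m^p[0,1]$. For $p=1$ the penalty is the total variation of $f^{(m-1)}$. Huber's function and nonconvex functions such as $|v|+|v|^{1/2}$ also satisfy (A).

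Theorem 2.1 shows that a solution exists exactly for the interior points of $\mathsf M_n$. It is unique unless $m\ge n+2$ and $\mathbf c$ belongs to

$$\mathsf E_m=\{Lh\mid h\in\Pi_{m-1},\ h>0\text{ on }[0,1],\ L_0h=1\}.$$

The exceptional set is thus the same for all these penalties, and the solution is unique whenever the minimum roughness is positive. When $n\le m-2$, the latter conclusion goes beyond Hong and Kim's theorem even for their own penalty.

## 2. EXISTENCE AND UNIQUENESS OF THE SMOOTHEST DENSITY

Hong and Kim obtain uniqueness from the strict convexity of $J$ on the constraint set. That argument is not available for total variation or the sup norm. For $n\le m-2$ it is not available for any of our penalties, since one can add a polynomial without changing either the moments or the roughness.

We compare sign changes instead. The Lagrange multiplier of the moment constraints is a function $q$ with at most $n$ zeros. We show that the difference of two solutions changes sign no more often than $q$ vanishes. On the other hand, a nonzero difference with vanishing moments must change sign at least $n+1$ times. The multiplier of the nonnegativity constraint is a measure, whose atoms create additional oscillation in the dual function. The main point is that they force exactly compensating zeros of the difference.

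The tools are classical. We use convex duality, Rolle-type zero counts for splines (cf. Schumaker (1981)), and passage to the convex envelope (cf. Ekeland and Temam (1976)). Uniqueness without convexity was obtained for other one-dimensional variational problems by Raymond (1994).

### 2.1 Mathematical Background

Let $\mathcal C$ be the class of lower semicontinuous convex functions $\Psi:\mathbb R\to[0,\infty]$ with $\Psi(0)=0$ and $\alpha_\pm>0$. Formula (1.2) defines a convex functional $J_\Psi$ for each of them. The class contains $I_\rho$, $\rho\ge0$, which is $0$ on $[-\rho,\rho]$ and $\infty$ elsewhere.

**Proposition 2.1.** Let $\Psi\in\mathcal C$. If $f_j,f\in X_m$ and $D^mf_j\to D^mf$ weakly* as measures on $(0,1)$, then $J_\Psi(f)\le\liminf J_\Psi(f_j)$.

**Proof.** See Ambrosio, Fusco and Pallara (2000), Theorem 2.34. □

For $\Psi\in\mathcal C$, put

$$\Psi^*(y)=\sup_v\{vy-\Psi(v)\}\ge0,\qquad A(y)=\{v\mid\Psi(v)+\Psi^*(y)=vy\}.$$

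**Proposition 2.2.**

1. $\Psi^*(y)=\infty$ if $y>\alpha_+$ or $y<-\alpha_-$.
2. $vy\ge0$ for $v\in A(y)$, and $A(y)$ has more than one point for only countably many $y$.
3. If $\Phi$ satisfies (A), its greatest convex minorant $\Psi$ also satisfies (A). It has the same $\alpha_\pm$ and the same conjugate as $\Phi$.

**Proof.** Part 1 and the inequality in part 2 follow from the definitions. If $v\in A(y)$ and $v'\in A(y')$, then $(v-v')(y-y')\ge0$. So the sets $A(y)$ are intervals with disjoint interiors, which proves part 2.

In part 3 we have $0\le\Psi\le\Phi$, and the two functions have the same affine minorants, hence the same conjugate. There is such a minorant of every slope in $(-\alpha_-,\alpha_+)$, so the numbers $\alpha_\pm$ agree. For $v_0>0$ the number $\varepsilon=\inf_{v\ge v_0/2}\Phi(v)/v$ is positive, and $\varepsilon(v-v_0/2)$ is a minorant. Hence $\Psi(v_0)>0$. The case $v_0<0$ is symmetric. □

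For a piecewise polynomial $h$ on an interval, $S(h)$ denotes the number of sign changes. Intervals on which $h$ vanishes and values at breakpoints are ignored.

**Proposition 2.3.** If $g$ is a piecewise polynomial with $Lg=\mathbf 0$ and $S(g)\le n$, then $g=0$ a.e. In particular, $L$ maps $\Pi_n$ bijectively onto $\mathbb R^{n+1}$.

**Proof.** Choose $r\le n$ points of $(0,1)$ such that $g$ is alternately nonnegative and nonpositive on the $r+1$ resulting intervals. The determinant $\det(u_j(t_i))$ has a constant nonzero sign for $t_0<\dots<t_n$. If $r=n$, expanding it along one row gives a combination $u$ of the $u_j$ that changes sign exactly at the chosen points. If $r<n$, add $n-r$ points tending to $1$ and take a limit of the normalized combinations. In either case we obtain a nontrivial $u$ with $ug\ge0$ a.e. Since $\int ug=0$ and $u$ has finitely many zeros, $g=0$ a.e. □

### 2.2 Existence and multipliers

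Let $\Gamma=\{Lh\mid h\text{ is a polynomial and }h>0\text{ on }[0,1]\}$. This is a convex cone, and it is open by Proposition 2.3.

**Lemma 2.1.** For $c_0=1$ the following are equivalent: (i) $\mathbf c\in\Gamma$; (ii) $\mathbf c$ is an interior point of $\mathsf M_n$; (iii) $\mathbf c=Lf$ for some density $f$.

**Proof.** Clearly (i) implies (ii) and (iii). If $\mathbf c\notin\Gamma$, separation gives $\boldsymbol\lambda\ne\mathbf 0$ with $\boldsymbol\lambda\cdot\mathbf c\le0\le\boldsymbol\lambda\cdot\mathbf b$ for all $\mathbf b\in\Gamma$. By Weierstrass' theorem, $\sum\lambda_iu_i\ge0$. This function has finitely many zeros. Hence the form $\mathbf b\mapsto\boldsymbol\lambda\cdot\mathbf b$ is nonnegative on $\mathsf M_n$ and positive at the moments of every density. So (ii) and (iii) both fail. □

**Lemma 2.2.** Let $J$ be $J_\infty$, or $J_\Psi$ with $\Psi\in\mathcal C$. Let $f_j\in X_m$ be densities with $J(f_j)$ bounded. Then a subsequence converges in $L^1$, and uniformly if $m\ge2$, to a density $f\in X_m$ with $J(f)\le\liminf J(f_j)$.

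**Proof.** We may assume that $J(f_j)$ converges. Since $\Psi(v)\ge\varepsilon|v|-C$ for some $\varepsilon>0$, the measures $D^mf_j$ are bounded in total variation. The same holds for $J_\infty$. The integral terms in (1.1) are then uniformly bounded. As $\|f_j\|_{L^1}=1$, the polynomial terms are bounded too.

Thus $f_j^{(m-1)}$ is uniformly bounded and has uniformly bounded variation. Helly's theorem gives a subsequence that converges as stated, with $D^mf_j\to D^mf$ weakly*. Now apply Proposition 2.1. For $J_\infty$, apply it to $I_\rho$ for each $\rho>\lim J_\infty(f_j)$. □

In the proof of Theorem 2.1 the moment constraints will be replaced by a linear term. This leads to an auxiliary problem, in which $\Psi\in\mathcal C$ and $q\in C[0,1]$ has finitely many zeros.

**Problem (Q)**

$$\textit{Minimize}\quad E(f)=J_\Psi(f)-\int_0^1qf\,dt\quad\textit{on}\quad\{f\in X_m\mid f\ge0\}.$$

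In Lemmas 2.3–2.6 we assume that (Q) has a solution, and we denote its minimum by $\gamma$.

**Lemma 2.3.** There is a finite measure $\mu\ge0$ on $[0,1]$ such that $\sigma=q\,dt+\mu$ annihilates $\Pi_{m-1}$ and the function

$$\phi(x)=\int_{[0,1]}K(t,x)\,d\sigma(t),\qquad x\in\mathbb R,$$

satisfies $-\alpha_-\le\phi\le\alpha_+$ on $(0,1)$. Moreover, for every solution $f$ of (Q):

(a) $\mu\{f>0\}=0$;

(b) $f^{(m)}(t)\in A(\phi(t))$ a.e.;

(c) $\nu^+$ is carried by $\{\phi=\alpha_+\}$, and $\nu^-$ by $\{\phi=-\alpha_-\}$.

**Proof.** In $C[0,1]\times\mathbb R$, the convex sets

$$\{(h,r)\mid h\in W_m^\infty,\ E(h)\le r\}\quad\text{and}\quad\{(h,r)\mid h>0,\ r<\gamma\}$$

are nonempty and disjoint, and the second is open. Separating them gives a measure $\mu\ge0$ and a number $\beta\ge0$, not both zero, such that

$$\beta E(h)-\int h\,d\mu\ge\beta\gamma$$

for all $h\in W_m^\infty$ with $E(h)<\infty$. If $\beta=0$, the choice $h=1$ gives $\mu=0$. So we may take $\beta=1$, and

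$$\int_0^1\Psi(h^{(m)})\,dt-\int h\,d\sigma\ge\gamma\qquad\forall h\in W_m^\infty.\tag{2.1}$$

Taking $h\in\Pi_{m-1}$ shows that $\sigma$ annihilates $\Pi_{m-1}$. By (1.1) and Fubini's theorem,

$$\int f\,d\sigma=\int\phi\,dD^mf\qquad\forall f\in X_m.\tag{2.2}$$

Hence (2.1) says that $\int(\phi w-\Psi(w))\,dt\le-\gamma$ for every bounded measurable $w$.

Choose $v_0=0,v_1,v_2,\dots$ such that the points $(v_j,\Psi(v_j))$ are dense in the finite part of the graph of $\Psi$. Let $w(t)$ maximize $\phi(t)v-\Psi(v)$ over $v_0,\dots,v_l$, and let $l\to\infty$. Monotone convergence gives

$$\int_0^1\Psi^*(\phi)\,dt\le-\gamma.$$

So $-\alpha_-\le\phi\le\alpha_+$ a.e. This holds everywhere on $(0,1)$, because $\phi$ is the mean of its one-sided limits.

For a solution $f$, identity (2.2) now yields

$$\begin{aligned}0\ge\gamma+\int_0^1\Psi^*(\phi)\,dt={}&\int_0^1\big[\Psi(f^{(m)})+\Psi^*(\phi)-f^{(m)}\phi\big]dt+\int f\,d\mu\\&+\int(\alpha_+-\phi)\,d\nu^++\int(\alpha_-+\phi)\,d\nu^-.\end{aligned}$$

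If $\alpha_\pm=\infty$, then $\nu^\pm=0$ and the corresponding term is absent. All the terms on the right are nonnegative, so all vanish. □

We fix $\mu$ and $\phi$ from now on. By construction,

$$\phi=0\ \text{ outside }[0,1],\qquad D^m\phi=(-1)^m(q\,dt+\mu).\tag{2.3}$$

For $m\ge2$ we have $\phi\in C^{m-2}(\mathbb R)$, and $\phi^{(m-1)}$ jumps by $(-1)^m\mu\{x\}$ at $x$.

**Lemma 2.4.** Let $f$ be a solution of (Q).

1. $f^{(m)}=0$ a.e. on $\{f=0\}$. For each $y$, the set $\{t\mid f(t)>0,\ \phi(t)=y\}$ is countable.
2. The singular part of $D^mf$ is carried by a finite set. For $m=1$ it is carried by the zeros of $q$ in $(0,1)$.

**Proof.** 1. An a.e. differentiable function has derivative zero a.e. on its zero set. Applying this $m$ times proves the first statement.

Apart from a countable set, $\{f>0\}$ is a countable union of open intervals. On each of them $\phi^{(m)}=(-1)^mq$, by (a) and (2.3). By Rolle's theorem, $\phi$ takes any value only finitely often on such an interval.

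2. By (c), the singular part is carried by

$$T=\{x\in(0,1)\mid\phi(x)=\alpha_+\text{ or }\phi(x)=-\alpha_-\}.$$

The function $\phi$ is continuous at each $x\in T$. For $m=1$ this is because its extreme value there is the mean of its one-sided limits. So $x$ lies in an open interval $I$ on which $\phi$ has a constant nonzero sign. By (b), (c) and Proposition 2.2, the measure $D^mf$ has weakly that same sign on $I$. Hence $f^{(m-1)}$ is monotone on $I$.

*Suppose $m\ge2$.* A monotone function is positive, negative or identically zero on each of finitely many subintervals, and its primitive is monotone on each of these. Repeating this observation, we cut $I$ at finitely many points into open intervals on which either $f\equiv0$ or $f>0$. On the former, $D^mf=0$. The latter contain finitely many points of $T$, by the proof of part 1. Since $\phi$ is continuous and vanishes at $0$ and $1$, the set $T$ is compact. Finitely many intervals $I$ therefore cover it, and the claim follows.

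*Suppose $m=1$.* Let $x\in T$ with $q(x)\ne0$, and shrink $I$ so that $q$ has no zero there. If $q>0$ on $I$, then $\phi$ is strictly decreasing on $I$ by (2.3), and it cannot have an extremum at $x$. So $q<0$ on $I$.

If $\phi(x)=\alpha_+$, then $f$ is nondecreasing on $I$. Were $f$ positive on $I\cap(x,1)$, we would have $\phi'=-q>0$ there, and $\phi$ would exceed $\alpha_+$. Thus $f$ vanishes at a point of $I$ to the right of $x$, and hence on a neighborhood of $x$. If $\phi(x)=-\alpha_-$, the same argument applies to the left of $x$. Consequently $T\setminus\{q=0\}$ lies in the interior of $\{f=0\}$, where $Df=0$. □

### 2.3 Uniqueness

Let $f_1,f_2$ solve (Q), and put $g=f_1-f_2$. By convexity, $f=(f_1+f_2)/2$ is also a solution. Lemma 2.4 and Proposition 2.2 show that $A(\phi(t))$ has at most one point for a.e. $t$ in $\{f>0\}$. So $f_1^{(m)}=f_2^{(m)}$ a.e. on that set, by (b). On $\{f=0\}$ both $f_i$ vanish, so both derivatives vanish a.e.

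It follows from Lemma 2.4 that $D^mg$ is a finite sum of atoms. Thus $g$ is a spline of degree at most $m-1$. Its *knots* are the atoms of $D^mg$, and each of them belongs to $T$.

We call a connected component of the support of $g$ a *block*. A block is a closed interval containing finitely many zeros of $g$. Any endpoint of a block that lies in $(0,1)$ is a knot.

**Lemma 2.5.** Let $m\ge2$, and let $[a,b]$ be a block. Suppose that $g$ has $s$ sign changes in $(a,b)$, that $q$ has $N$ zeros in $(a,b)$, and that $\kappa$ of the two endpoints lie in $(0,1)$. Then

$$s+\kappa\le N.$$

**Proof.** By (a), $g$ vanishes on the support of $\mu$. So the restriction of $\mu$ to $[a,b]$ consists of finitely many atoms. Let $z$ be the number of these atoms in $(a,b)$, and let $k$ be the number of knots in $(a,b)$.

*Step 1. Forced zeros.* We claim that

$$g=g'=0\ \text{ at each atom of }\mu\text{ in }(0,1),\qquad\phi'=0\ \text{ at each knot.}\tag{2.4}$$

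For $m\ge3$, the functions $f_i$ and $\phi$ are continuously differentiable. An atom is a minimum point of each $f_i$, and a knot is an extreme point of $\phi$. So (2.4) holds.

For $m=2$, let $x\in(0,1)$ be an atom. Then $f_i(x)=0$ and $f_i'(x-)\le0\le f_i'(x+)$. If these derivatives differed, $\phi$ would have a maximum at $x$, by (c). This is impossible, since $\phi'$ jumps upward by $\mu\{x\}$. Hence $f_i'(x)=0$, and $x$ is not a knot. Therefore $\phi$ is differentiable at every knot, and (2.4) follows. Also $g$ is linear near an atom, so it vanishes identically there. Thus $z=0$ when $m=2$.

Assign numbers $e$ and $d$ to each endpoint of the block as follows.

| Endpoint | $e$ | $d$ |
|---|---|---|
| in $(0,1)$ | $m-1$ | $1$ |
| $0$ or $1$, an atom of $\mu$ | $1$ | $m-2$ |
| $0$ or $1$, not an atom of $\mu$ | $0$ | $m-1$ |

At the endpoint, $g$ has a zero of order at least $e$ and $\phi'$ has a zero of order at least $d$, with derivatives taken from inside the block. In the first row, this holds because $g\in C^{m-2}$ vanishes just outside the block, and by (2.4). In the other rows it follows from (a) and (2.3). The table gives

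$$e_a+d_a+e_b+d_b=2(m-1)+\kappa.\tag{2.5}$$

*Step 2. Zeros of $g$.* We show that

$$s+2z+e_a+e_b\le k+m-1.\tag{2.6}$$

If $m=2$, then $z=0$, and each of the $k+1$ closed linear pieces of $g$ has at most one zero. This gives (2.6).

If $m\ge3$ and $k=0$, then $g$ is a nonzero polynomial on the block. An interior atom is at least a double zero, and at least a triple zero if $g$ changes sign there. Counting zeros gives (2.6).

Now let $m\ge3$ and $k\ge1$. Then none of $g,g',\dots,g^{(m-1)}$ vanishes identically on the block. For a continuous piecewise polynomial $h\not\equiv0$ on $[a,b]$, let $S^+(h)$ be the largest $r$ with the following property. There are points $a\le t_0<\dots<t_r\le b$ and a sign $\varepsilon$ such that $\varepsilon(-1)^ih(t_i)\ge0$, and no two consecutive values $h(t_i)$ are both zero. The increments $h(t_i)-h(t_{i-1})$ then alternate strictly. Also, an endpoint zero can be added to any strict alternation in $(a,b)$. Hence

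$$S(h')\ge S^+(h)-1,\qquad S^+(h)\ge S(h)+\#\{x\in\{a,b\}\mid h(x)=0\}.\tag{2.7}$$

Let $g$ have $l$ zeros in $[a,b]$. Let $z_0$ be the number of interior zeros at which $g$ does not change sign, and $z_1$ the number of interior atoms at which it does. Write $\epsilon_j$ for the number of endpoints with $e\ge j$. Then

$$z\le z_0+z_1,\qquad l\ge s+z_0+\epsilon_1,\qquad \epsilon_1+\dots+\epsilon_{m-1}=e_a+e_b.$$

Within the block, $gg'<0$ immediately to the left of a zero of $g$, and $gg'>0$ immediately to its right. Taking test points there, we find the following alternations of $g'$.

- There is one between each two consecutive zeros of $g$.
- There is one across each of the $z_0$ zeros.
- At each of the $z_1$ atoms, $g'$ vanishes and has the same sign on both sides. Inserting the atom as a test point gives two.
- Each endpoint with $e\ge2$ gives one more.

Therefore

$$S^+(g')\ge l-1+z_0+2z_1+\epsilon_2\ge s+2z-1+\epsilon_1+\epsilon_2.$$

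By (2.7), $S^+(g^{(j+1)})\ge S^+(g^{(j)})-1+\epsilon_{j+2}$ for $1\le j\le m-3$. A last application of (2.7) gives

$$S(g^{(m-1)})\ge s+2z+e_a+e_b-(m-1).$$

The step function $g^{(m-1)}$ has $k$ jumps in $(a,b)$, so (2.6) follows.

*Step 3. Zeros of $\phi'$.* We show that

$$k+d_a+d_b\le N+2z+m-1.\tag{2.8}$$

If $m=2$, then $\phi'$ extends from $(a,b)$ to a $C^1$ function on $[a,b]$ with derivative $q$. It has at least $k+d_a+d_b$ distinct zeros, so Rolle's theorem gives (2.8).

Let $m\ge3$. For $0\le j\le m-3$, let $Z_j$ be the number of distinct zeros of $\phi^{(j+1)}$ in $(a,b)$, increased by $(d_a-j)_+ +(d_b-j)_+$. By (2.4), $Z_0\ge k+d_a+d_b$. Rolle's theorem gives $Z_{j+1}\ge Z_j-1$ for $j\le m-4$. Hence

$$Z_{m-3}\ge k+d_a+d_b-(m-3).$$

The number $Z_{m-3}$ counts zeros of $\chi=\phi^{(m-2)}$. An endpoint is counted at most twice, and twice only if both $\chi$ and its one-sided derivative vanish there.

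The atoms cut $[a,b]$ into $z+1$ closed intervals, on each of which $\chi$ is $C^2$ with $\chi''=(-1)^mq$. If $q$ has $N_i$ zeros inside the $i$-th interval, then $\chi$ has at most $N_i+2$ zeros on that interval, counted in this way. So $Z_{m-3}\le N+2(z+1)$, which proves (2.8).

Finally, add (2.6) and (2.8). The numbers $k$ and $z$ cancel, and (2.5) gives $s+\kappa\le N$. □

**Lemma 2.6.** For every $m\ge1$, the difference $g$ of two solutions of (Q) is a spline, and $S(g)$ is at most the number of zeros of $q$ in $(0,1)$.

**Proof.** For $m=1$, Lemma 2.4 shows that $g$ is a step function whose jumps occur at zeros of $q$.

Let $m\ge2$, and suppose that $g$ has $B\ge1$ blocks. At least $2(B-1)$ of their endpoints lie in $(0,1)$, and at most one sign change occurs between consecutive blocks. Summing over the blocks and using Lemma 2.5,

$$S(g)\le\sum s+B-1\le\sum(s+\kappa)\le\sum N.\qquad\square$$

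We can now prove the main result.

**Theorem 2.1.** (Existence and uniqueness for problem (P)) Let $m\ge1$ and $n\ge0$, and let $u_0=1,u_1,\dots,u_n$ be a Chebyshev system on $[0,1]$. Let $J$ be $J_\infty$, or $J_\Phi$ with $\Phi$ satisfying (A).

1. Problem (P) has a solution if and only if $\mathbf c$ is an interior point of $\mathsf M_n$. The minimum is then finite.
2. For such $\mathbf c$, the solution is unique unless $m\ge n+2$ and $\mathbf c\in\mathsf E_m$.
3. If $m\ge n+2$ and $\mathbf c\in\mathsf E_m$, the solutions are exactly the nonnegative $h\in\Pi_{m-1}$ with $Lh=\mathbf c$. They form a compact convex set of dimension $m-n-1$.

**Proof.** By Lemma 2.1, no density is feasible unless $\mathbf c$ is an interior point. So let $\mathbf c\in\Gamma$. In Steps 1–3 we assume that $J=J_\infty$ or that $\Phi$ is convex.

*Step 1. Existence.* Define

$$V(\mathbf b)=\inf\{J(f)\mid f\in X_m,\ f\ge0,\ Lf=\mathbf b\}.$$

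This function is convex on $\mathbb R^{n+1}$ and finite on the open set $\Gamma$, and $V(\mathbf 0)=0$. By Lemma 2.2, the infimum $V(\mathbf c)$ is attained.

*Step 2. The case $V(\mathbf c)>0$.* Let $\boldsymbol\lambda$ be a subgradient of $V$ at $\mathbf c$, so that

$$V(\mathbf b)\ge V(\mathbf c)+\boldsymbol\lambda\cdot(\mathbf b-\mathbf c)\qquad\forall\mathbf b.\tag{2.9}$$

Taking $\mathbf b=\mathbf 0$ shows that $\boldsymbol\lambda\ne\mathbf 0$. Hence $q=\sum\lambda_iu_i$ has at most $n$ zeros.

If $J=J_\Phi$, then (2.9) shows that every solution of (P) solves (Q) with $\Psi=\Phi$.

If $J=J_\infty$, put $\rho=V(\mathbf c)$. Since $V$ is positively homogeneous, (2.9) gives $\boldsymbol\lambda\cdot\mathbf c=\rho$ and $\boldsymbol\lambda\cdot\mathbf b\le V(\mathbf b)$. So $\int qf\le\rho$ whenever $f\ge0$ and $J_\infty(f)\le\rho$, with equality for the solutions of (P). These therefore solve (Q) with $\Psi=I_\rho$.

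In both cases, Lemma 2.6 shows that the difference $g$ of two solutions has $S(g)\le n$. Since $Lg=\mathbf 0$, Proposition 2.3 gives $g=0$.

*Step 3. The case $V(\mathbf c)=0$.* This case includes every $\mathbf c\in\mathsf E_m$. The solutions are the nonnegative $h\in\Pi_{m-1}$ with $Lh=\mathbf c$. If $m\le n+1$, there is only one, by Proposition 2.3.

Let $m\ge n+2$ and $\mathbf c\in\mathsf E_m$. The affine space $\{h\in\Pi_{m-1}\mid Lh=\mathbf c\}$ has dimension $m-n-1$, again by Proposition 2.3. The solution set is closed, bounded and convex. It contains a neighborhood, in this affine space, of a strictly positive polynomial. This proves part 3.

Let $m\ge n+2$ and $\mathbf c\notin\mathsf E_m$. Then $\mathbf c$ lies outside the convex set $\{Lh\mid h\in\Pi_{m-1},\ h>0\}$. So there is $\boldsymbol\lambda\ne\mathbf 0$ with $\boldsymbol\lambda\cdot Lh\le\boldsymbol\lambda\cdot\mathbf c$ for all positive $h\in\Pi_{m-1}$, and hence for all nonnegative ones. The solutions of (P) thus solve (Q) with $\Psi=I_0$ and $q=\sum\lambda_iu_i$. Uniqueness follows as in Step 2.

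*Step 4. Nonconvex $\Phi$.* Let $\Psi$ be the greatest convex minorant of $\Phi$. By Proposition 2.2, Steps 1–3 apply to $J_\Psi$, and $J_\Psi\le J_\Phi$. It suffices to show that $J_\Phi(f)=J_\Psi(f)$ for every solution $f$ of the problem for $J_\Psi$. The two problems then have the same minimum and the same solutions.

The equality is clear if the minimum is zero. Otherwise $f$ solves (Q), by Step 2. Lemmas 2.3 and 2.4 show that, for a.e. $t$ with $f(t)>0$, the number $y=\phi(t)$ satisfies

$$-\alpha_-<y<\alpha_+,\qquad A(y)=\{f^{(m)}(t)\}.$$

The function $v\mapsto vy-\Phi(v)$ is upper semicontinuous and tends to $-\infty$ as $|v|\to\infty$. It attains its supremum $\Psi^*(y)$ at some point $v^*$, and

$$\Psi^*(y)=v^*y-\Phi(v^*)\le v^*y-\Psi(v^*)\le\Psi^*(y).$$

Hence $v^*=f^{(m)}(t)$ and $\Phi(v^*)=\Psi(v^*)$. On $\{f=0\}$ we have $f^{(m)}=0$ a.e., and $\Phi(0)=\Psi(0)$. The singular terms agree because the numbers $\alpha_\pm$ do. Therefore $J_\Phi(f)=J_\Psi(f)$. □

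**Corollary 2.1.** Under the assumptions of Theorem 2.1, let $\mathbf c$ be an interior point of $\mathsf M_n$.

1. For $\Phi(v)=|v|$, every solution is a spline of degree at most $m-1$ with finitely many knots.
2. For $J_\infty$, every solution satisfies $|f^{(m)}|=J_\infty(f)$ a.e. on $\{f>0\}$.
3. Suppose the solution $f$ for $\mathbf c$ is unique. If $f_j$ are solutions for moment vectors $\mathbf c_j\to\mathbf c$, then $f_j\to f$ in $L^1$, and uniformly if $m\ge2$.

**Proof.** Parts 1 and 2 are trivial when the minimum is zero. Otherwise they follow from Lemmas 2.3 and 2.4. Indeed, $A(y)=\{0\}$ for $|y|<1$ in part 1, and $A(y)=\{\rho\operatorname{sign}y\}$ for $y\ne0$ in part 2.

For part 3, Step 4 allows us to assume that $J$ is convex. The convex function $V$ is continuous on $\Gamma$. By Lemma 2.2, every subsequence of $(f_j)$ has a further subsequence converging to a solution for $\mathbf c$, which must be $f$. □

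**Remark 1.** The set $\mathsf E_m$ always contains the moments of the uniform density. So the condition $n\ge m-1$ is necessary and sufficient for uniqueness at *every* interior point.

For $1\le n\le m-2$, however, uniqueness and nonuniqueness both occur on nonempty open sets. The set $\mathsf E_m$ is open in the hyperplane $c_0=1$ by Proposition 2.3. Its closure consists of moment vectors of polynomial densities, so by Lemma 2.1 it is a compact subset of the interior of $\mathsf M_n$.

**Remark 2.** When only the mean is prescribed and $m\ge3$, the criterion is explicit. Uniqueness fails exactly when

$$|2c_1-1|<\xi_m.$$

For $m=2r+1$, the number $\xi_m$ is the largest node of the $(r+1)$-point Gauss rule on $[-1,1]$. For $m=2r+2$, it is the largest node of the $(r+2)$-point Radau rule with a node at $-1$. For example, $\xi_3=1/\sqrt3$ and $\xi_4=(1+\sqrt6)/5$.

To see this, note that these rules have positive weights and are exact on $\Pi_m$. So a density in $\Pi_{m-1}$ on $[-1,1]$ has mean at most $\xi_m$, with equality for the density that vanishes at all the other nodes. Symmetry and the openness and convexity of $\mathsf E_m$ give the criterion. This extremal problem for the mean is due to Chebyshev; see Szegő (1975), Section 7.72.

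**Remark 3.** The Chebyshev property cannot simply be dropped. Take $n=1$, $u_1=(t-\frac12)^2$ and $J(f)=\int(f'')^2$. Every affine density has $c_1=1/12$. For $c_1\ne1/12$ close to $1/12$, a minimizer exists by Lemma 2.2, and the minimum is positive. By convexity there is a minimizer $f$ symmetric about $1/2$. Comparison with the densities $1+\varepsilon(u_1-\frac1{12})$ shows that $J(f)$ is small. Since $f'(\frac12)=0$, the function $f$ is uniformly close to $1$. Thus $f+\delta(t-\frac12)$ is also a minimizer for all small $\delta$.

Nor can the penalty be allowed to depend arbitrarily on $t$. Take $m=n=1$ and $u_1=t$. Let $w>0$ be continuous, with $w(t)\ge t(1-t)$ and equality on $[\frac13,\frac23]$. Every feasible density satisfies

$$\int w\,d|Df|\ge\int t(1-t)\,dDf=2c_1-1.$$

If $\frac12<c_1\le\frac23$, then for each $x\in[\frac13,\frac23]$ equality is attained by a feasible step density with a single upward jump at $x$.
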